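\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hyp}{Assumptions}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}[1]{\boldsymbol{#1}}
\allowdisplaybreaks

\begin{document}

\title[A smooth folk theorem with carryover]{A Smooth Folk Theorem for Advertising Games with Carryover Effects}
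\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the finite-horizon $N$-firm game behind the mean field advertising model of Ricciardi and Rosestolato, with quadratic advertising costs and a distributed delay in the control.
The utilities are analytic, with bounded gradient, in a complex strip, and each firm is harmed by the average goodwill, strictly at the final time.
Advertising has a positive immediate effect, and the delay kernel is nonnegative and vanishes at most to finite order at the largest lag.
We prove that, for every $N\ge2$, the Nash system has infinitely many mild solutions which are $C^\infty$ in the state. The exact Markov perfect equilibria that they generate approximate every deterministic square integrable profile of advertising plans.
Hence every common plan is a limit of smooth symmetric equilibria as $N\to\infty$, whether or not it solves the Mean Field Game.
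Without delay, and with nonzero noise, the same system has at most one such solution.
\end{abstract}

\maketitle

\section{Introduction}

Since \cite{NA}, advertising has been modelled as an investment in a stock of goodwill. Stochastic models in which this investment acts with a lag were analysed in \cite{GM,GMS}. The lag is handled by adding to the state the effects of past expenditure that are still to come \cite{VK}. This gives a Markovian problem in a Hilbert space, in which the control acts in directions that the noise does not reach \cite{GMa}.

When many firms compete, it is natural to turn to Mean Field Games (MFG) \cite{LL,HMC}. Ricciardi and Rosestolato \cite{RR} derived the MFG system for advertising with carryover and solved it for linear utilities. The cooperative counterpart is treated in \cite{GMR}. There are by now well-posedness results for MFG in Hilbert spaces, both linear-quadratic \cite{FGG,GR} and nonlinear \cite{FGS,SW}.

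A Mean Field Game is meant to describe the equilibria of a game with many players. In finite dimension, with a finite horizon and nondegenerate noise, this is known to be the case under suitable assumptions on the data. The solution of the $N$-player Nash system converges to that of the master equation \cite{CDLL}, and limits of closed-loop equilibria are weak MFG equilibria \cite{La}. With a delay in the control, a quadratic solution of the Nash system and its limit were studied for a model of systemic risk in \cite{CFMS,FZ}. As far as we know, three questions were left open. Is the Nash system with delayed controls solvable outside the linear-quadratic case? Is a smooth solution unique? Do all smooth solutions converge to the Mean Field Game?

We answer them for the game in which the goodwill of firm $i$ follows
\[
dX^i(s)=\Big[aX^i(s)+\gamma_0\bar X(s)+b_0u^i(s)+\int_{-d}^0b_1(\xi)u^i(s+\xi)\,d\xi\Big]ds+\sigma\,dW^i(s),
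\]
where $\bar X$ is the average goodwill. The cost of advertising is quadratic. The utilities are analytic functions of $(X^i,\bar X)$ with bounded gradient in a complex strip, and they satisfy sign conditions expressing competition. We take $b_0>0$ and a kernel $b_1\ge0$ which vanishes at most to finite order at $-d$. The kernel may be arbitrarily small and the delay arbitrarily short.

Under these assumptions the first answer is positive and the other two are negative. Theorem~\ref{main} states that, for any $N\ge2$, any horizon and any deterministic profile of plans in $L^2$, the Nash system has a solution whose equilibrium follows that profile as closely as we wish, from every initial state. The solution is exact, global and $C^\infty$ in the state, with bounded derivatives. In the linear model of \cite{RR}, for instance, some smooth symmetric solutions converge to the MFG value and others to the value of the cartel. If instead $b_1=0$ and $\sigma\ne0$, there is at most one smooth solution.

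Failures of the mean field limit are known in infinite-horizon games, through history-dependent threats \cite{DGG,CR} or through the ergodic criterion itself \cite{TZ}. Feedback equilibria are also known to be non-unique over an infinite horizon, where the Nash system has no terminal condition \cite{TM,BP,JW}. First order Nash systems can be unstable with respect to their data \cite{BS}. Our result differs from these because the terminal condition is fixed and the strategies are smooth functions of the current state. We know of no earlier example of non-uniqueness, or of failure of the mean field limit, for smooth solutions of a finite-horizon Nash system.

The proof starts from a property of the delay. At each instant, expenditure is written in a part of the state that was empty before. A weighted total of the expenditure over a short time slot is therefore a linear functional of the state, which vanishes identically before the slot and is not affected by the noise. We let the firms' continuation payoffs depend on these totals. As in the theory of repeated games, promised payoffs serve as a state variable \cite{APS}, and incentives are given by transfers tangent to a ball of promises \cite{FLM,Sa}.

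The main difficulty is that all promises must be settled exactly, in finite time and without loss of smoothness, although there is only one terminal payoff. We overcome it with a gluing result, which replaces a small jump in time of a solution by finitely many much smaller jumps, and then iterates. The pattern of this iteration is borrowed from the gluing of solutions in fluid mechanics \cite{Is,BCV}, and the local solutions come from the Cauchy--Kovalevskaya scheme of \cite{Ni}. For other nonlinear analytic Cauchy problems with several smooth solutions, see \cite{Me}.

Our equilibria use the whole state, so each firm observes the carryover of its rivals. As in \cite{RR}, solutions are mild in time. For bounded plans the feedbacks are bounded uniformly in $N$, but we claim no such bound for their derivatives.

\bigskip
Section~\ref{sec_problem} introduces the game and its Hilbert space formulation. Section~\ref{sec_nash} presents the Nash system, a verification result and uniqueness without carryover. Section~\ref{sec_glue} proves the gluing result, and Section~\ref{sec_folk} the main theorem. Section~\ref{sec_limit} draws the consequences for the mean field limit.

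\section{The game in its general form}\label{sec_problem}

Let $N\ge2$, $T>0$, $d>0$, and let $W^1,\dots,W^N$ be independent real Brownian motions. We denote by $\mathcal U$ the space of real square integrable processes which are progressively measurable for their augmented filtration. Firm $i$ chooses $u^i\in\mathcal U$, and its goodwill $X^i$ follows the equation displayed in the Introduction, with $\bar X=\frac1N\sum_jX^j$ and a given past expenditure. It maximizes
\begin{multline}\label{J}
J^i=\E\Big[\int_t^Te^{-r(s-t)}\Big(f_0(s,X^i(s),\bar X(s))-\alpha u^i(s)-\tfrac12u^i(s)^2\Big)ds\\
+e^{-r(T-t)}g_0(X^i(T),\bar X(T))\Big].
\end{multline}
These are the data of \cite[Section~4]{RR} before $f_0$ and $g_0$ are taken linear. The coefficient $\frac12$ is a normalization of the payoffs.

\begin{hyp}\label{hp}\leavevmode
\begin{enumerate}[a)]
\item $a,\gamma_0,\alpha,\sigma\in\R$, $r\ge0$, $b_0>0$ and $b_1\in L^2([-d,0];\R^+)$.
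\item For some $\rho_0\in(0,\frac13]$, the real functions $f_0(t,\cdot,\cdot)$ and $g_0$ extend holomorphically to $\{(x,\mu)\in\C^2:|\mathrm{Im}\,x|,|\mathrm{Im}\,\mu|<3\rho_0\}$. Their first derivatives are bounded there, uniformly in $t$, and the extension of $f_0$ is jointly continuous.
\item At real points, $\partial_\mu f_0\le0$, $\sup\partial_\mu g_0<0$, $\gamma_0\partial_xf_0\le0$ and $\gamma_0\partial_xg_0\le0$.
\item There are an integer $n_0\ge0$, $L\in(0,d)$ and $\varrho\in L^1(0,L)$ such that
\[
\int_0^sb_1(s-s'-d)\varrho(s')\,ds'=\frac{s^{n_0}}{n_0!}\qquad\text{for a.e. }s\in(0,L).
\]
\end{enumerate}
\end{hyp}

Condition d) holds if $n_0\ge1$ and $b_1$ is $C^{n_0}$ near $-d$, with first nonzero derivative at $-d$ of order $n_0-1$. Indeed, with $k=b_1(\cdot-d)$, it is enough to solve the Volterra equation of the second kind $k^{(n_0-1)}(0)\varrho+k^{(n_0)}*\varrho=1$. This covers nonzero constant, exponential and polynomial kernels.

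\subsection{Reformulation of the game}
As in \cite{VK,GM,RR}, let $H=\R\times L^2([-d,0];\R)$ and $A(x_0,x_1)=(ax_0+x_1(0),-x_1')$, defined for $x_1\in W^{1,2}$ with $x_1(-d)=0$. For $\bo x=(x^1,\dots,x^N)\in H^N$ put
\[
\bar x_0=\frac1N\sum_jx_0^j,\qquad(\cA\bo x)^i=Ax^i+(\gamma_0\bar x_0,0).
\]
Then $\cA$ generates a $C_0$-semigroup, which shifts the second components:
\begin{equation}\label{shift}
(e^{h\cA}\bo x)^i_1(\xi)=x_1^i(\xi-h)\mathbf 1_{\{\xi\ge h-d\}}.
\end{equation}
Let $\bo b^j$ and $\bo e^j$ be the elements of $H^N$ with $j$-th entry $(b_0,b_1)$ and $(1,0)$ respectively, the other entries being zero. The span $H_0$ of the $\bo e^j$ is invariant under $\cA$. The state of the game is
\begin{equation}\label{SDE}
\bo X^{t,\bo x,u}(s)=e^{(s-t)\cA}\bo x+\sum_j\int_t^se^{(s-s')\cA}\big(\bo b^ju^j(s')\,ds'+\sigma\bo e^jdW^j(s')\big).
\end{equation}
If $x_1^i(\xi)=\int_{-d}^\xi b_1(\xi')u^i(t+\xi'-\xi)\,d\xi'$, its real components are the goodwills $X^i$; see \cite[Proposition~2.1]{RR}. For any $\bo x\in H^N$ we write $J^i(t,\bo x,u)$ for \eqref{J} computed along these components. We also put $f^i(t,\bo x)=f_0(t,x_0^i,\bar x_0)$ and $g^i(\bo x)=g_0(x_0^i,\bar x_0)$.

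Separating the average from the deviations from it, we obtain the response of the goodwills to an expenditure of firm $j$:
\begin{equation}\label{resp}
\begin{gathered}
(e^{s\cA}\bo b^j)_0^i=\delta_{ij}\Psi_a(s)+\frac{\Psi_{a+\gamma_0}(s)-\Psi_a(s)}N,\\
\Psi_c(s)=e^{cs}b_0+\int_{-(s\wedge d)}^0e^{c(s+\xi)}b_1(\xi)\,d\xi.
\end{gathered}
\end{equation}
On $[0,T]$ the function $\Psi_c$ is $\frac12$-H\"older continuous and bounded below by a positive constant. It is nondecreasing in $c$.

\section{The Nash system}\label{sec_nash}

\subsection{Smooth solutions}
For $v\colon H^N\to\R^N$, let $\nabla v$ be the matrix with entries $\nabla_jv^i=Dv^i\,\bo b^j$, where $i$ is the row index. For an $N\times N$ matrix $Q$, we denote by $Q_j$ its $j$-th column and by $\Theta(Q)$ the matrix obtained by setting its diagonal to zero. Vectors and matrices carry the Euclidean norm, and $(e_j)$ is the canonical basis of $\R^N$. The Hamiltonian of the game is
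\[
\cH^i(Q)=\tfrac12u^i(Q)^2+\sum_{j\ne i}u^j(Q)Q^{ij},\qquad\text{where }u^j(Q)=Q^{jj}-\alpha.
\]
The Nash system is formally
\[
\partial_tv^i+Dv^i\,\cA\bo x+\frac{\sigma^2}2\sum_j\partial^2_{x_0^j}v^i+\cH^i(\nabla v)+f^i=rv^i,\qquad v^i(T)=g^i.
\]
For a continuous deterministic $\bar u$, let $P^{\bar u}_{t,s}\psi(\bo x)=e^{-r(s-t)}\E\psi(\bo X^{t,\bo x,\bar u}(s))$, and put $P_{s-t}=P^0_{t,s}$. We say that $v$ \emph{has source $h$} on $[t_0,t_1]$, relative to $\bar u$, if
\[
v(t)=P^{\bar u}_{t,t_1}v(t_1)+\int_t^{t_1}P^{\bar u}_{t,s}h(s)\,ds\qquad\forall t\in[t_0,t_1].
\]
When $\bar u$ is not mentioned, it is zero.

\begin{definition}
A \emph{smooth solution} of the Nash system is a continuous function $v\colon[0,T]\times H^N\to\R^N$ with $v(T)=g$ and source $f+\cH(\nabla v)$, which is $C^\infty$ in $\bo x$ and whose $\bo x$-derivative of each positive order is bounded on $[0,T]\times H^N$. Its \emph{feedbacks} are $u_v^j=\nabla_jv^j-\alpha$. It is \emph{symmetric} if it commutes with the permutations of the firms.
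\end{definition}

\subsection{A verification result}
We use the following form of Dynkin's formula; compare \cite{FG}.

\begin{lemma}\label{dynkin}
Let $v,h$ be continuous on $[0,T]\times H^N$. Suppose that $v$ has bounded first and second $\bo x$-derivatives, that $h$ is Lipschitz in $\bo x$ uniformly in $t$, and that $v$ has source $h$ relative to $\bar u$. Then, for $u\in\mathcal U^N$ and $\bo X=\bo X^{t,\bo x,u}$,
\[
v(t,\bo x)=\E\Big[e^{-r(T-t)}v(T,\bo X(T))+\int_t^Te^{-r(s-t)}\Big(h-\sum_j(u^j-\bar u^j)\nabla_jv\Big)(s,\bo X(s))\,ds\Big].
\]
\end{lemma}

\begin{proof}
Take a partition $(t_k)$ of $[t,T]$. On $[t_k,t_{k+1}]$ the hypothesis expresses $v(t_k,\bo X(t_k))$ as a conditional expectation along the trajectory $\tilde{\bo X}$ which starts from $\bo X(t_k)$ and uses $\bar u$. We have
\[
\bo X(s)-\tilde{\bo X}(s)=\sum_j\int_{t_k}^se^{(s-s')\cA}\bo b^j(u^j-\bar u^j)(s')\,ds'.
\]
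Expand $v(t_{k+1},\tilde{\bo X}(t_{k+1}))$ to first order around $\bo X(t_{k+1})$, replace $\tilde{\bo X}$ by $\bo X$ in $h$, discount and sum over $k$. The expected total error is at most a constant times the mesh. The function $\nabla v$ is bounded, and it is continuous as a uniform limit of difference quotients. The formula follows by dominated convergence.
\end{proof}

\begin{pro}
The feedbacks of a smooth solution $v$ form a Markov perfect equilibrium with payoffs $v$. That is, from every $(t,\bo x)$, no firm can gain by using any $u\in\mathcal U$ while its rivals keep their feedbacks.
\end{pro}

\begin{proof}
The feedbacks are bounded and Lipschitz in $\bo x$, so the closed-loop equations have unique mild solutions. If firm $i$ uses $u$, Lemma~\ref{dynkin} gives
\[
v^i(t,\bo x)=J^i+\frac12\E\int_t^Te^{-r(s-t)}\big(u(s)-u_v^i(s,\bo X(s))\big)^2ds.\qedhere
\]
\end{proof}

\begin{pro}\label{unique}
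Let Assumptions~\ref{hp} a), b) hold with $b_1=0$ and $\sigma\ne0$. Then there is at most one smooth solution.
\end{pro}

\begin{proof}
Now $e^{s\cA}\bo b^j\in H_0$. The stochastic integral in \eqref{SDE} over a time $s$ is a Gaussian vector in $H_0$ with covariance at least $cs\,\mathrm{Id}$, for some $c>0$. Differentiating its density gives $\|\nabla P_s\psi\|_\infty\le Cs^{-1/2}\|\psi\|_\infty$. The difference $w$ of two smooth solutions has a source bounded by $C|\nabla w|$. Hence $\|\nabla w(t)\|_\infty\le C\int_t^T(s-t)^{-1/2}\|\nabla w(s)\|_\infty ds$. Gronwall's lemma gives $\nabla w=0$, and then $w=0$.
\end{proof}

\section{Gluing of solutions}\label{sec_glue}

In this section and the next, Assumptions~\ref{hp} hold and $N$ is fixed. Constants may depend on $N$ and on the data unless we say otherwise.

\subsection{Counters}
Take a time slot $[t_0,t_0+\tau]$ with $\tau\le L$, a nonnegative $\chi\in C_c^\infty(0,1)$ and $\Lambda\ge1$. Put
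\begin{equation}\label{weight}
\varphi(t)=\frac1{\Lambda\tau}\,\chi\Big(\frac{t-t_0}\tau\Big).
\end{equation}
The next lemma is the only place where condition d) is used.

\begin{lemma}\label{counter}
There are linear maps $z(t,\cdot)\colon H^N\to\R^N$, defined and continuous for $t\le t_0+L$, of norm at most $C_\chi\tau^{-n_0-2}$, such that
\begin{enumerate}[(i)]
\item $z(t,\cdot)=0$ for $t\le t_0$;
\item $z(s,e^{(s-t)\cA}\bo x+\bo e)=z(t,\bo x)$ for $t\le s\le t_0+L$ and $\bo e\in H_0$;
\item $\nabla_kz^j(t,\cdot)=\delta_{jk}\varphi(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $\varrho$ and $k=b_1(\cdot-d)$ by zero. Put $\psi=\varrho*\varphi^{(n_0+1)}$ and
\[
z^j(t,\bo x)=\int_{-d}^0\psi(t-d-\xi)\,x_1^j(\xi)\,d\xi.
\]
The bound is clear, and (i) holds because $\psi=0$ on $(-\infty,t_0]$. By \eqref{shift}, the left side of (ii) is the same integral restricted to $\xi\le t-s$. On the omitted set $t-d-\xi<s-d<t_0$, so the integrand vanishes. Finally $\nabla_jz^j=k*\varrho*\varphi^{(n_0+1)}$, which equals $\varphi$ up to time $t_0+L$ by d) and Taylor's formula.
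\end{proof}

We call $z$ the \emph{counter} of the slot. Along any trajectory started no later than $t_0$,
\begin{equation}\label{reading}
z^j(t,\bo X(t))=\int_{t_0}^t\varphi(s)u^j(s)\,ds,\qquad t_0\le t\le t_0+L.
\end{equation}
A counter is \emph{idle} on an interval if its weight $\varphi$ vanishes there.

It is convenient to treat the values of finitely many counters $z_n$ as independent variables $\zeta_n\in\R^N$. For functions of $(t,\bo x,\zeta)$ we let $P$ and $\nabla$ act on $\bo x$ only, and we put
\[
\cD_j=\nabla_j+\sum_n\varphi_n(t)\,\partial_{\zeta_n^j}.
\]
An \emph{extended solution}, on an interval where these counters are defined, is a function $v(t,\bo x,\zeta)$ with source $f+\cH(\cD v)$. By (ii), the substitution $v^\sharp(t,\bo x)=v(t,\bo x,z(t,\bo x))$ commutes with $P$. By (iii), $\nabla v^\sharp=(\cD v)^\sharp$. Hence $v^\sharp$ has source $f+\cH(\nabla v^\sharp)$.

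\subsection{Local solvability}
On the complexification of $H^N$ we use the seminorms and the tubes
\[
|\bo x|_t=\max_i\sup_{0\le s\le T-t}|(e^{s\cA}\bo x)_0^i|,\qquad\cT_t(\rho)=\{\bo x:|\mathrm{Im}\,\bo x|_t<\rho\},\qquad\rho\le3\rho_0.
\]
We also put $\St(\lambda)=\{\zeta\in\C^N:\max_j|\mathrm{Im}\,\zeta^j|<\lambda\}$. All the holomorphic functions below are real at real points and jointly continuous in time and in their other variables.

For $\psi$ holomorphic on $\cT_t(\rho)$, let $\|\psi\|$ be the supremum of $|\psi|$, and let $[\psi]$ be the supremum of $|D\psi(\bo x)\bo k|$ over $\bo x\in\cT_t(\rho)$ and $|\bo k|_t\le1$. The suprema also run over the counter variables, if there are any. Thus $|\nabla\psi|\le C[\psi]$, and $[f(t)]$ and $[g]$ are bounded.

We have $|e^{s\cA}\bo x|_{t+s}\le|\bo x|_t$, and the noise and the controls are real. So $P_s$ and $P^{\bar u}_{t,t+s}$ map holomorphic functions on $\cT_{t+s}(\rho)$ to holomorphic functions on $\cT_t(\rho)$, without increasing $\|\cdot\|$ or $[\cdot]$. The noise over a time $s$ has expected norm $O(\sqrt s)$. With Cauchy's inequality this gives, on the tubes of radius $\rho-\delta$,
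\begin{equation}\label{cauchy}
[\psi]\le\frac{\|\psi\|}\delta,\qquad|P_s\psi(\bo x)-\psi(e^{s\cA}\bo x)|\le C\frac{\sqrt s}\delta\|\psi\|,
\end{equation}
where $\|\psi\|$ is taken at radius $\rho$.

\begin{lemma}\label{freeze}
Let $v$ have source $h$ on $[t,t_*]$, with $[v(t_*)]\le M$ and $[h]\le M/\delta$ at radius $\rho$. Then, on $\cT_t(\rho-\delta)$,
\[
|\nabla v(t,\bo x)-\nabla v(t_*,e^{(t_*-t)\cA}\bo x)|\le CM\sqrt{t_*-t}/\delta.
\]
\end{lemma}

\begin{proof}
Put $s=t_*-t$. The source contributes at most $CMs/\delta$ to $\nabla v(t)$. By \eqref{resp}, $|e^{s\cA}\bo b^j-\bo b^j|_{t_*}\le C\sqrt s$, so $|\nabla P_sv(t_*)-P_s\nabla v(t_*)|\le CM\sqrt s$. Now apply \eqref{cauchy} to $\nabla v(t_*)$.
\end{proof}

Consider an interval $[t_0,t_1]$ of length $\tau$ on which at most one counter, of weight $\varphi$, is not idle. Let the idle variables range in an open set $\mathcal O$, and define
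\[
\Omega_t(\lambda)=\cT_t\big(\rho-2(1-\lambda)\delta\big)\times\mathcal O\times\St(\lambda),\qquad\tfrac12\le\lambda\le1.
\]
Put $\Gamma=C(\delta^{-1}+\|\varphi\|_\infty)$, with $C$ large. By Cauchy's inequality, $|\cD\psi|$ is bounded on $\Omega_t(\lambda)$ by $\Gamma/(\lambda'-\lambda)$ times the supremum of $|\psi|$ on $\Omega_t(\lambda')$. The following is a version of Nishida's theorem \cite{Ni}.

\begin{lemma}\label{CK}
Let $\Phi(q)$ be a polynomial in $q\in\C^{N\times N}$ whose coefficients depend on $t$ and are holomorphic on $\Omega_t(1)$. Suppose that $|\Phi(0)|\le M$, that $\Phi$ is $M'$-Lipschitz on $\{|q|\le1\}$, and that $64\Gamma\tau(M+M')\le1$. Then there is $\omega$, holomorphic on $\Omega_t(\frac12)$, with $\omega(t_1)=0$, source $\Phi(\cD\omega)$, and
\[
|\omega|\le2\tau M,\qquad|\cD\omega|\le16\Gamma\tau M.
\]
The same holds for sources relative to $\bar u$.
\end{lemma}

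\begin{proof}
Put $q_0=0$ and $q_{k+1}(t)=\cD\int_t^{t_1}P_{s-t}\Phi(q_k)(s)\,ds$. Let $\theta=(t_1-t)/\tau$, $a_k=\frac12-2^{-k-2}$ and $d_k(\theta,\lambda)=1-\lambda-a_k\theta$. We claim that, whenever $d_k>0$,
\begin{equation}\label{ckclaim}
|q_{k+1}-q_k|\le4^{-k}\,\Gamma\tau M\theta/d_k\qquad\text{on }\Omega_t(\lambda).
\end{equation}
For $k=0$ this is Cauchy's inequality. Assume it up to $k$. Where $d_{k+1}>0$ we have $d_j\ge2^{-j-3}\theta$ for $j\le k$, and so $|q_k|,|q_{k+1}|\le16\Gamma\tau M\le1$. For $\theta'\le\theta$, estimate the integrand of $q_{k+2}-q_{k+1}$ at the level $\lambda'=\lambda+\frac12d_{k+1}(\theta',\lambda)$. Since $d_k(\theta',\lambda')\ge d_{k+1}(\theta',\lambda')=\frac12d_{k+1}(\theta',\lambda)$, we get
\[
|q_{k+2}-q_{k+1}|\le4\Gamma\tau M'\int_0^\theta\frac{4^{-k}\Gamma\tau M\theta}{d_{k+1}(\theta',\lambda)^2}\,d\theta'\le16\Gamma\tau M'\,\frac{4^{-k}\Gamma\tau M\theta}{d_{k+1}(\theta,\lambda)}.
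\]
This proves \eqref{ckclaim}. At $\lambda=\frac12$ we have $d_k\ge2^{-k-2}$, so $q_k$ converges uniformly to some $q$ with $|q|\le16\Gamma\tau M$. Take $\omega(t)=\int_t^{t_1}P_{s-t}\Phi(q)(s)\,ds$.
\end{proof}

\subsection{Removal of a jump}
Let $\cQ$ be a compact set of real matrices such that $\Theta(Q)$ is invertible for all $Q\in\cQ$. We write $\cQ_\delta$ for its closed $\delta$-neighbourhood in $\C^{N\times N}$.

\begin{pro}\label{glue}
There are $c_*>0$ and $\rho_*\in(0,\rho_0]$, depending only on $\cQ$, $N$ and the data, with the following property. For every $\rho\in(0,\rho_*]$ and $M\ge1$ there is $\ell_*>0$ such that, if
\begin{enumerate}[(i)]
\item $I=[t_*-\ell,t_*]\subset[0,T]$ and $0<\ell\le\ell_*$,
\item $v$ is an extended solution on $I$ with $n$ counters, all idle on $I$, which is holomorphic on $\cT_t(\rho)\times\St(\rho)^n$ and satisfies $[v]\le M$ and $\nabla v\in\cQ_{\rho_*}$,
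\item $G$ is holomorphic on $\cT_{t_*}(\rho)\times\St(\rho)^n$ and $\|G\|\le c_*\ell$,
\end{enumerate}
then there is a continuous $\tilde v$ on $I\times H^N$ with source $f+\cH(\nabla\tilde v)$ and
\[
\tilde v(t_*-\ell)=v^\sharp(t_*-\ell),\qquad\tilde v(t_*)=(v+G)^\sharp(t_*).
\]
The difference $\tilde v-v^\sharp$ is $C^\infty$ in $\bo x$ with bounded derivatives of every order. Moreover $|\tilde v-v^\sharp|\le\ell$ and $|\nabla\tilde v-\nabla v^\sharp|\le1$.
\end{pro}

\begin{proof}
\emph{Step 1: a contraction.} Fix a nonnegative $\chi\in C_c^\infty(0,\frac12)$ with integral one. Let $M'$ bound $|D\cH|$ on $\cQ_3$. For the weight \eqref{weight} we have $\Gamma\tau=C(\tau/\delta+\|\chi\|_\infty/\Lambda)$. Fix $\Lambda$ so that $64\Gamma\tau(1+M')\le1$ whenever $\tau/\delta$ is small enough.

Given $Q$, write $\Theta=\Theta(Q)$, $u^j=u^j(Q)$ and $S_j=e_j\Theta_j^\top-\Theta_je_j^\top$. The matrices $S_j$ are skew-symmetric. Since $\Theta^{jj}=0$, we have
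\begin{equation}\label{lin}
(S_jY)^j=\Theta_j^\top Y,\qquad D\cH(Q)q=\sum_j\big(u^jq_j+q^{jj}\Theta_j\big).
\end{equation}
For $\kappa>0$ define
\[
\mathcal M(Q,\zeta)=\mathrm{Id}-\kappa\Theta\Theta^\top+\kappa\Lambda\sum_j\sin(\zeta^j-u^j/\Lambda)\,S_j.
\]
For $Q\in\cQ$ and real $\zeta,Y$, skew-symmetry gives
\[
|\mathcal MY|^2=|Y|^2-2\kappa|\Theta^\top Y|^2+O(\kappa^2)|Y|^2.
\]
Fix $\kappa$ so small that these matrices are uniformly strict contractions. By compactness and periodicity there are $\rho_*\le\rho_0$ and $\lambda_0<1$ such that $\mathcal M$ has operator norm at most $\lambda_0$ on $\cQ_{2\rho_*}\times\St(\rho_*)$.

\smallskip
\emph{Step 2: one jump is replaced by smaller ones.} Let $(I,v,G)$ be as in the statement, with $\ell\le L\wedge1$, except that the tubes have some radius $\rho'\le\rho$ and the bounds are
\begin{equation}\label{inv}
[v]\le2M,\qquad\nabla v\in\cQ_{2\rho_*},\qquad\|G\|\le c\ell.
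\end{equation}
Take an integer $K\ge1$ and $\delta<\rho'/4$, and put
\[
\eta=cK+M\sqrt\ell/\delta.
\]
The constants in this step depend only on $\cQ$, $N$ and the data. We assume that $\eta$ is small in terms of them.

Divide the right half of $I$ into $K$ slots $[t_k,t_{k+1}]$ of length $\tau=\ell/(2K)$. Give slot $k$ a new counter, with weight $\varphi_k$ and variable $\zeta_k$. We regard $G$ and $Q_*=\nabla v(t_*)$ as functions of a point $\bo y\in\cT_{t_*}(\rho')$ and of the old counter variables, and we compute $\Theta$, $u^j$, $S_j$ at $Q_*$. Set
\[
Y_0=-G,\qquad Y_{k+1}=\mathcal M(Q_*,\zeta_k)Y_k.
\]
When $\zeta_0,\dots,\zeta_{k-1}\in\St(\rho)$, we have $|Y_k|\le\lambda_0^kc\ell$. On slot $k$ put $\phi(t)=\int_t^{t_{k+1}}\varphi_k$, $\xi^j=\zeta_k^j+u^j(\phi(t)-1/\Lambda)$ and
\[
U_k=G+Y_k-\kappa\Theta\Theta^\top Y_k+\kappa\Lambda\sum_j\Big(S_jY_k\sin\xi^j+\phi(t)\,\Theta_j\Theta_j^\top Y_k\cos\xi^j\Big).
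\]
Using $\phi(t_k)=1/\Lambda$, $\phi(t_{k+1})=0$ and \eqref{lin}, we find
\begin{equation}\label{Uk}
\begin{gathered}
U_k(t_k)|_{\zeta_k=0}=G+Y_k,\qquad U_k(t_{k+1})=G+Y_{k+1},\\
-\partial_tU_k=D\cH(Q_*)\big(\varphi_k\partial_{\zeta_k}U_k\big).
\end{gathered}
\end{equation}
For $\zeta_k\in\St(1)$ we have $|U_k|\le Cc\ell$ and $|\varphi_k\partial_{\zeta_k}U_k|\le CcK$.

The function $w_k(t)=P_{t_*-t}U_k(t)$ has source $-P_{t_*-t}\partial_tU_k$. Hence $v_k=v+w_k+\omega_k$ is an extended solution on slot $k$ if $\omega_k$ has source $\Phi(\cD\omega_k)$, where
\[
\Phi(q)=\cH(\nabla v+\cD w_k+q)-\cH(\nabla v)+P_{t_*-t}\partial_tU_k.
\]
We estimate $\Phi(0)$ at a point $\bo x\in\cT_t(\rho'-2\delta)$, with $\bo y=e^{(t_*-t)\cA}\bo x$. By \eqref{cauchy}, the source of $v$ has $[\cdot]\le C/\delta$ at radius $\rho'-\delta$. So Lemma~\ref{freeze} gives $\nabla v=Q_*(\bo y)+O(M\sqrt\ell/\delta)$. Again by \eqref{cauchy},
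\[
|\cD w_k-\varphi_k\partial_{\zeta_k}U_k(t,\bo y)|+|P_{t_*-t}\partial_tU_k-\partial_tU_k(t,\bo y)|\le CcK\sqrt\ell/\delta.
\]
As $\cH$ is quadratic, \eqref{Uk} yields $|\Phi(0)|\le CcK\eta$. For small $\eta$ we have $|\Phi(0)|\le1$ and $|\cD w_k|\le1$, so Lemma~\ref{CK} applies. It provides $\omega_k$ at radius $\rho'-3\delta$, for $\zeta_k\in\St(\frac12)$, with $\omega_k(t_{k+1})=0$.

We conclude that there is $C_1\ge1$ such that, if $C_1\eta\le1$, then at radius $\rho'-4\delta$ and with all counter variables in $\St(\rho)$,
\begin{equation}\label{step}
\begin{gathered}
\|\omega_k\|\le C_1\eta c\ell,\qquad\|v_k-v\|\le C_1c\ell,\\
[v_k-v]+\|\nabla(v_k-v)\|\le C_1c\ell/\delta,\qquad\|\cD(v_k-v)\|\le C_1cK.
\end{gathered}
\end{equation}

Keep $v$ on the left half of $I$, use $v_k$ on $[t_k,t_{k+1})$, and prescribe the value $v+G$ at $t_*=t_K$. The counter of slot $k$ vanishes identically at time $t_k$. By \eqref{Uk}, the jump at $t_k$ is therefore $\omega_k(t_k)|_{\zeta_k=0}$ for $k<K$, and $-Y_K$ for $k=K$. Each of these $K+1$ jumps has norm at most $c\ell\max(C_1\eta,\lambda_0^K)$.

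On $[t_k-\tau/2,t_k]$ the piece to the left of $t_k$ has only idle counters, and the jump depends on no other counter. We have thus obtained $K+1$ new triples of the same kind, on disjoint subintervals of $I$, with parameters
\[
\ell^{\rm new}=\frac\ell{4K},\qquad c^{\rm new}=4K\max(C_1\eta,\lambda_0^K)\,c.
\]

\smallskip
\emph{Step 3: iteration.} In round $m=0,1,\dots$ we apply Step 2 to all current triples, with
\[
K_m=(m+1)K_0,\quad c_m=2^{-m(m+1)/2}c_*,\quad\delta_m=2^{-m-4}\rho,\quad\ell_m=\frac\ell{(4K_0)^mm!}.
\]
First choose $K_0$ so that $4K_m\lambda_0^{K_m}\le2^{-m-1}$ for all $m$. Next choose $c_*$ so that $4C_1K_m^2c_m\le2^{-m-2}$ for all $m$. Neither choice involves $\rho$ or $M$. Finally choose $\ell_*\le L\wedge1$ so that, for $\ell\le\ell_*$,
\[
4C_1K_mM\sqrt{\ell_m}/\delta_m\le2^{-m-2}\quad\forall m,\qquad\sum_mC_1c_m\ell_m/\delta_m\le\rho_*.
\]
This is possible thanks to the factorial in $\ell_m$. In each round $C_1\eta\le1$ and $c^{\rm new}\le c_{m+1}$. The first two bounds in \eqref{inv} persist by \eqref{step}, and the radii stay above $\rho/2$. So the iteration never stops.

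Let $v^{(m)}(t,\bo x)$ be the right-continuous function obtained after $m$ rounds, with the counters substituted. The counters present in $v^{(m+1)}$ have norm at most $C\ell_{m+1}^{-n_0-2}$, with $C$ independent of $m$. Hence $v^{(m+1)}(t)-v^{(m)}(t)$ is holomorphic and bounded by $C_1c_m\ell_m$ on $\{\|\mathrm{Im}\,\bo x\|_{H^N}<C^{-1}\rho\,\ell_{m+1}^{n_0+2}\}$. By Cauchy's inequality, for every $k\ge0$,
\[
\sup_{I\times H^N}\|D^k(v^{(m+1)}-v^{(m)})\|\le C(k)\,2^{-m(m+1)/2}\,\ell_{m+1}^{-(n_0+2)k}.
\]
These bounds are summable, because $\log(1/\ell_m)=O(m\log m)$. So $v^{(m)}$ converges to some $\tilde v$, uniformly and together with all its $\bo x$-derivatives. The last two bounds in the statement follow from \eqref{step} and $\sum_mC_1c_mK_m\le1$.

The values at the endpoints of $I$ are never changed. The intervals attached to the jumps of $v^{(m)}$ are disjoint, so these jumps have total size at most $c_m\ell$. Therefore
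\[
\Big|v^{(m)}(t)-P_{t_*-t}(v+G)^\sharp(t_*)-\int_t^{t_*}P_{s-t}\big(f+\cH(\nabla v^{(m)})\big)(s)\,ds\Big|\le c_m\ell.
\]
In the limit, $\tilde v$ has source $f+\cH(\nabla\tilde v)$. This identity also shows, by dominated convergence, that $\tilde v$ is continuous.
\end{proof}

\section{Equilibria following a given plan}\label{sec_folk}

Until Theorem~\ref{main} we fix $\bar u\in C^1([0,T];\R^N)$ with $|\bar u^j|\le u_{\max}$ for all $j$.

\subsection{The reference payoff}
The payoff $V^0=J(\cdot,\cdot,\bar u)$ is holomorphic at radius $3\rho_0$, and $[V^0]$ is bounded. By \eqref{resp} and Assumptions~\ref{hp} c), at real points
\[
\nabla_jV^{0,i}=-\vartheta_i/N\quad(j\ne i),\qquad0<\underline\vartheta\le\vartheta_i(t,\bo x)\le\overline\vartheta,\qquad|\nabla_iV^{0,i}|\le\overline\vartheta,
\]
where $\underline\vartheta$ and $\overline\vartheta$ do not depend on $N$ or $\bar u$. Thus
\[
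\Theta(\nabla V^0)=-N^{-1}\operatorname{diag}(\vartheta_i)\,(\mathbf 1\mathbf 1^\top-\mathrm{Id}),
\]
which is invertible since $N\ge2$. The matrices satisfying these conditions form a compact set. Let $\cQ$ be a compact, permutation invariant neighbourhood of it in $\R^{N\times N}$, so small that on $\cQ$
\begin{equation}\label{Q}
\Theta(Q)\text{ is invertible},\qquad\sum_{j\ne i}Q^{ij}\le-\underline\vartheta/4,\qquad|Q^{ii}|\le\overline\vartheta+1.
\end{equation}
From now on $c_*$ and $\rho_*$ are the constants of Proposition~\ref{glue} for this set.

Let $p=\bar u(t)-u(Q)$ be the gap between the plan and the best reply. On $\cQ$ we have $|p^j|\le p_0:=u_{\max}+\overline\vartheta+1+|\alpha|$. Define
\[
\cL^i(t,Q)=\sum_j\bar u^jQ^{ij}-\alpha\bar u^i-\tfrac12(\bar u^i)^2,\qquad F(\beta)=\Theta(Q)(\beta-p)+\tfrac12(p^2-\beta^2),
\]
where squares of vectors are taken componentwise. If $\beta$ is the diagonal of a matrix $q$, expanding $\cH$ gives
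\begin{equation}\label{expand}
\cH(Q+q)=\cL(t,Q)+F(\beta)+\sum_j\big(u^j(Q)+\beta^j\big)q_j.
\end{equation}

Let $\eps$ be the reciprocal of a large integer. Fix $\chi\in C_c^\infty(0,1-\eps)$ with $0\le\chi\le1$ and $\chi=1$ on $[\eps,1-2\eps]$. Put
\[
\bar F(\beta)=\int_0^1F(\chi(\theta)\beta)\,d\theta,\qquad\cE(t,Q)=(1-\eps)\bar F(p)+\eps F(0).
\]
The term $\cE$ accounts for the short periods in which the firms will not follow the plan. Since $F(p)=0$, it is a polynomial in $Q$ with coefficients of size $O(\eps)$.

For small $\eps$ we can apply Lemma~\ref{CK} on the whole of $[0,T]$, relative to $\bar u$, with no counter, $\delta=\rho_0$ and $\Phi(q)=\cE(t,\nabla V^0+q)$. Adding the resulting $\omega$ to $V^0$, we obtain $V$, holomorphic at radius $2\rho_0$, with
\begin{equation}\label{V}
V(T)=g,\qquad|V-V^0|+|\nabla V-\nabla V^0|\le C\eps.
\end{equation}
In particular, for small $\eps$, $\nabla V\in\cQ$ at real points. By Lemma~\ref{dynkin} with $u=0$ and analytic continuation, $V$ has source $f+\cL(t,\nabla V)+\cE(t,\nabla V)$. At radius $\rho_0$, both $V$ and this source have bounded $[\cdot]$.

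\subsection{The incentives}
The next lemma adapts the tangential enforcement of \cite{FLM}. The column $B_j$ will be the change in the promised payoffs caused by a unit of expenditure of firm $j$.

\begin{lemma}\label{enforce}
Let $\nu>0$ and $p_1=4p_0^2/\underline\vartheta$. There is a continuous, permutation equivariant, matrix valued function $B(\eta,Q,p)$, defined for $\eta\in\R^N$ with $|\eta|\le1$, $Q\in\cQ$ and $p\in[-p_0,p_0]^N$, whose diagonal $\beta$ has the following properties:
\begin{enumerate}[(i)]
\item $|\beta^j|\le p_0+p_1$, and $\beta=p$ if $|\eta|\le\frac14$;
\item if $|\eta|\ge\frac12$, then $\eta\cdot B_j=0$ for all $j$, and $\eta\cdot(\bar F(\beta)-\bar F(p))\ge-\nu/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\iota\in(0,\frac14)$ and a continuous $\psi\colon\R^+\to[0,1]$ equal to $1$ on $[0,\iota]$ and to $0$ on $[2\iota,\infty)$. Let $d_j^\pm$ be the vector whose $j$-th component is $-p^j$ and whose other components are $\mp p_1$. For $|\eta|=1$ put
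\[
\beta=p+\sum_{j,\pm}\psi(|\eta\mp e_j|)\,d_j^\pm,\qquad B_j=\beta^j\,\frac{e_j-\eta^j\eta}{1-(\eta^j)^2}.
\]
At most one term of the sum is nonzero. Near $\pm e_j$ we have $\beta^j=0$, and there we set $B_j=0$. Then $B$ is continuous, has diagonal $\beta$, and $\eta\cdot B_j=0$.

Suppose $\beta=p+\psi d_j^\pm$. By \eqref{Q} and $\int\chi^2\le\int\chi$,
\[
\pm\big(\bar F(\beta)-\bar F(p)\big)^j\ge\psi\,\big(p_1\underline\vartheta/4-p_0^2\big)\int_0^1\chi=0.
\]
If $\psi\ne0$, then $|\eta\mp e_j|\le2\iota$. So (ii) holds on the sphere when $\iota$ is small. Finally, use $B(\eta/|\eta|)$ for $|\eta|\ge\frac12$ and $\operatorname{diag}(p)$ for $|\eta|\le\frac14$, and interpolate linearly in $|\eta|$ between the two.
\end{proof}

\subsection{The folk theorem}
We can now state and prove the main result.

\begin{theorem}\label{main}
Let Assumptions~\ref{hp} hold, and let $N\ge2$, $\bar u\in L^2(0,T;\R^N)$ and $\eps>0$. The Nash system has a smooth solution $v$ such that, for every $i$ and every $(t,\bo x)\in[0,T]\times H^N$,
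\begin{equation}\label{goal}
|v^i(t,\bo x)-J^i(t,\bo x,\bar u)|\le\eps,\qquad\E\int_t^T|u_v^i(s,\bo X(s))-\bar u^i(s)|^2ds\le\eps,
\end{equation}
where $\bo X$ is the equilibrium trajectory starting from $(t,\bo x)$. In particular, there are infinitely many smooth solutions.

If $\bar u^1=\dots=\bar u^N$, then $v$ can be taken symmetric. If $|\bar u^i|\le u_{\max}$ for all $i$, then its feedbacks can in addition be bounded on $[0,T]\times H^N$ by a constant which depends only on $u_{\max}$ and the data, and not on $N$ or $\eps$.
\end{theorem}

\begin{proof}
The payoff $J$ is continuous in $\bar u\in L^2$, uniformly in $(t,\bo x)$. By mollification we may therefore assume that $\bar u$ is $C^1$. It is enough to prove \eqref{goal} with right-hand sides $O(\eps)$, for $\eps$ as above.

We put $\nu=c_*\eps/4$ and take $B$ from Lemma~\ref{enforce}. We then choose $\Lambda$, $R$, $K$, $\rho$ and $\tau$, in this order. The constants $C$, and those in $O(1/\Lambda)$, do not depend on these five parameters. We write $o(1)$ for quantities which tend to zero uniformly as $\tau\to0$, the other parameters being fixed.

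\smallskip
\emph{Step 1: the promises.} For $\zeta\in\R^N$ define
\[
\bar z^j=\int_0^1\chi\,\big(u^j(Q)+\chi\beta^j\big)d\theta,\qquad\Delta(\eta,\zeta)=\bar F(p)-\bar F(\beta)+\sum_j(\Lambda\sin\zeta^j-\bar z^j)B_j.
\]
By Lemma~\ref{enforce}, $\eta\cdot\Delta\le\nu/4$ for $|\eta|\ge\frac12$. Once $\Lambda$ is fixed, we replace $B$ by a real polynomial in $(\eta,Q,p)$, made equivariant by averaging. We take it within distance $1/\Lambda$ of the original function, and so close that
\begin{equation}\label{poly}
\eta\cdot\Delta\le\nu/2\quad\text{for }\tfrac12\le|\eta|\le1,\qquad|\beta-p|\le1/\Lambda\quad\text{for }|\eta|\le\tfrac14.
\end{equation}
Let $\Delta_0=\sup|\Delta|$ and $R=\max(2\Delta_0,\Delta_0^2/\nu,\nu)$. Choose $K$ such that $\eps K$ is an integer not smaller than $R/\nu$, and put $K_1=(1-\eps)K$. Starting from $Y_0=Z_0=0$, define for $k<K_1$
\[
Y_k^+=Y_k+\Delta(Y_k/R,\zeta_k),\qquad Y_{k+1}=(1-\nu/R)Y_k^+,\qquad Z_{k+1}=Z_k+\cE-\bar F(p),
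\]
and for $K_1\le k<K$
\[
Y_k^+=Y_k,\qquad Y_{k+1}=Y_k-Y_{K_1}/(\eps K),\qquad Z_{k+1}=Z_k+\cE-F(0).
\]
Then $Y_K=0$, and $Z_K=0$ by the definition of $\cE$. For real arguments,
\begin{equation}\label{ball}
|Y_k|\le R,\qquad|Y_{k+1}-Y_k^+|\le2\nu.
\end{equation}
Indeed, let $k<K_1$. If $|Y_k|\le R/2$, then $|Y_k^+|\le R$. If $R/2\le|Y_k|\le R$, then \eqref{poly} gives $|Y_k^+|^2\le R^2+R\nu+\Delta_0^2\le(R+\nu)^2$. In both cases $|Y_{k+1}|\le R$ and $|Y_{k+1}-Y_k^+|\le2\nu$. The case $k\ge K_1$ is immediate.

\smallskip
\emph{Step 2: a solution with small jumps.} Divide $[0,T]$ into blocks of length $K\tau\le L$, and each block into $K$ slots of length $\tau$. Consider a block $[t_0,t_*]$ with slots $[t_k,t_{k+1}]$. Give slot $k$ the counter with weight \eqref{weight}, for the present $\chi$ and $\Lambda$. In Step 1 substitute
\[
Q=Q_*(\bo y):=\nabla V(t_*,\bo y),\qquad p=\bar u(t_*)-u(Q_*(\bo y)).
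\]
On slot $k$, we let $B$ stand for $B(Y_k/R,Q_*,p)$ if $k<K_1$, and for $0$ otherwise.

All these quantities are polynomials in $Q_*$, $p$ and the sines of the counter variables, and the polynomials do not depend on $\tau$ or on the block. So we can fix $\rho\le\min(\rho_*,\rho_0/8)$ such that, at radius $4\rho$ and with counter variables in $\St(\rho)$,
\begin{equation}\label{cplx}
|B|\le C,\qquad|Y_{k+1}-Y_k^+|\le3\nu,\qquad\nabla V\in\cQ_{\rho_*/2}.
\end{equation}

Let $B^\zeta$ be the matrix with columns $B_j\cos\zeta_k^j$, and put $\cN(q)=\cH(Q_*+q)-\cL(t_*,Q_*)-\cE(t_*,Q_*)$. With $\theta=(t-t_k)/\tau$, define
\[
U_k=\tau\Big(Z_k+Y_k+\Lambda\sum_jB_j\sin\zeta_k^j-\int_0^1\cN(\chi(\theta')B)\,d\theta'+\int_\theta^1\cN(\chi(\theta')B^\zeta)\,d\theta'\Big).
\]
By \eqref{expand}, the first integral equals $\bar F(\beta)+\sum_j\bar z^jB_j-\cE$. Therefore
\begin{equation}\label{ends}
U_k(t_k)|_{\zeta_k=0}=\tau(Z_k+Y_k),\qquad U_k(t_{k+1})=\tau(Z_{k+1}+Y_k^+).
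\end{equation}
Moreover, for $\zeta_k\in\St(1)$,
\[
U_k=o(1),\qquad-\partial_tU_k=\cN(\chi B^\zeta),\qquad\varphi_k\partial_{\zeta_k}U_k=\chi B^\zeta+O(1/\Lambda).
\]

Put $w_k(t)=P_{t_*-t}U_k(t)$. Then $v_k=V+w_k+\omega_k$ is an extended solution on slot $k$ if $\omega_k$ has source $\Phi(\cD\omega_k)$, where now
\[
\Phi(q)=\cH(\nabla V+\cD w_k+q)-\cL(t,\nabla V)-\cE(t,\nabla V)+P_{t_*-t}\partial_tU_k.
\]
Let $\bo x\in\cT_t(3\rho)$ and $\bo y=e^{(t_*-t)\cA}\bo x$. By Lemma~\ref{freeze} and \eqref{cauchy}, the quantities $\nabla V$, $\cD w_k$ and $P_{t_*-t}\partial_tU_k$ at $\bo x$ differ by $o(1)$ from $Q_*$, $\varphi_k\partial_{\zeta_k}U_k$ and $\partial_tU_k$ at $\bo y$. Hence $|\Phi(0)|\le C/\Lambda+o(1)$, and $\Phi$ is $C$-Lipschitz on $\{|q|\le1\}$.

With $\delta=\rho$ we also have $\Gamma\tau\le C/\Lambda+o(1)$. For $\Lambda$ large and then $\tau$ small, Lemma~\ref{CK} gives $\omega_k$ at radius $2\rho$, with $\omega_k(t_{k+1})=0$ and $\|\omega_k\|\le\nu\tau$. At radius $\rho$ we obtain
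\begin{equation}\label{vk}
\|v_k-V\|+[v_k-V]=o(1),\qquad\cD v_k=Q_*(\bo y)+\chi B^\zeta(\bo y)+O(1/\Lambda)+o(1).
\end{equation}

\smallskip
\emph{Step 3: gluing.} By \eqref{ends}, the jump at $t_{k+1}$ from $v_k$ to the next piece is
\[
G_k=\tau P_{t_*-t_{k+1}}(Y_{k+1}-Y_k^+)+\omega_{k+1}(t_{k+1})|_{\zeta_{k+1}=0}.
\]
For $k=K-1$ we use $Y_K=Z_K=0$. In that case $\omega_K$ means the first corrector of the next block, or zero if $t_*=T$, where the value to be reached is $V(T)=g$.

By \eqref{cplx}, $\|G_k\|\le4\nu\tau=c_*\eps\tau$. On $I_k=[t_{k+1}-\eps\tau,t_{k+1}]$ all the counters of $v_k$ are idle. By \eqref{cplx} and \eqref{vk}, for small $\tau$ we have $\nabla v_k\in\cQ_{\rho_*}$, and $[v_k]$ is bounded independently of $\tau$. So Proposition~\ref{glue} applies on each $I_k$.

Define $v$ as the resulting $\tilde v$ on $I_k$, and as $v_k^\sharp$ on the rest of slot $k$. The finitely many pieces match at their endpoints. Each has bounded $\bo x$-derivatives of every positive order, by Cauchy's inequality and Proposition~\ref{glue}. Thus $v$ is a smooth solution. By \eqref{V} and \eqref{vk}, $|v-V^0|\le O(\eps)+o(1)$, which is the first estimate in \eqref{goal}.

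By \eqref{vk}, Lemma~\ref{enforce}(i) and Proposition~\ref{glue}, for $\Lambda$ large and $\tau$ small,
\begin{equation}\label{bound}
|u_v^j|\le u_1:=\overline\vartheta+|\alpha|+p_0+p_1+4.
\end{equation}
This constant does not depend on $N$ or $\eps$. If the $\bar u^j$ are all equal, every formula and iteration used above commutes with the permutations of the firms, so $v$ is symmetric.

\smallskip
\emph{Step 4: the equilibrium path.} Consider a block which begins no earlier than the initial time, and put $\bo y(s)=e^{(t_*-s)\cA}\bo X(s)$. By \eqref{SDE}, \eqref{bound} and Doob's inequality,
\[
\sup_{t_0\le s\le t_*}\|\bo y(s)-\bo y(t_0)\|\le\tau^{1/4}
\]
outside an event of probability $o(1)$, uniformly in the initial state. We work outside that event. The functions $Q_*$, $p$, $Y_k$ and $B$ are Lipschitz in $\bo y$, uniformly in $\tau$ and in the real counter variables. So we may evaluate them at $\bo y(t_0)$, with an error $o(1)$.

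By \eqref{reading}, each counter stays constant after its slot, and all counters are $O(1/\Lambda)$. Hence \eqref{vk} gives, on slot $k$ and outside $I_k$,
\begin{equation}\label{play}
u_v^j(s,\bo X(s))=u^j(Q_*)+\chi\beta^j+O(1/\Lambda)+o(1).
\end{equation}
Inserting this in \eqref{reading}, we see that the final value of the counter satisfies
\[
\Lambda\sin\zeta_k^j=\bar z^j+O(1/\Lambda)+o(1).
\]
Suppose that $k<K_1$ and $|Y_k|\le R/4$ along the path. Then $|\beta-p|\le1/\Lambda$ by \eqref{poly}, so $|\Delta|\le C/\Lambda+o(1)\le\nu/4$ for $\Lambda$ large and $\tau$ small. It follows that
\[
|Y_{k+1}|\le(1-\nu/R)(R+\nu)/4\le R/4.
\]
Since $Y_0=0$, we have $|\beta-p|\le1/\Lambda$ in all the first $K_1$ slots. Wherever $\chi=1$ in these slots, \eqref{play} becomes
\[
u_v^j(s,\bo X(s))=\bar u^j(s)+O(1/\Lambda)+o(1).
\]
These times make up a fraction at least $1-4\eps$ of the block. We use \eqref{bound} at the other times, on the exceptional event, and on the incomplete block that may contain the initial time. Summing over the blocks, we get
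\[
\E\int_t^T|u_v^j(s,\bo X(s))-\bar u^j(s)|^2ds\le4\eps T(u_1+u_{\max})^2+C/\Lambda^2+o(1).
\]
For $\Lambda$ large and $\tau$ small this is $O(\eps)$, which completes the proof.
\end{proof}

\section{The mean field limit and a particular case}\label{sec_limit}

Applying Theorem~\ref{main} with $\bar u=(w,\dots,w)$ and $\eps=1/N$, we obtain the following.

\begin{corollary}\label{limit}
Let Assumptions~\ref{hp} hold and let $w\in L^2(0,T)$. There are symmetric smooth solutions $v^N$ of the $N$-firm Nash systems such that, as $N\to\infty$, the equilibrium expenditure of each firm converges to $w$ in mean square on $[0,T]$, uniformly in the firm and in the initial state. Moreover, $v^{N,i}-J^i(\cdot,\cdot,(w,\dots,w))\to0$ uniformly. If $w$ is bounded, the feedbacks are bounded uniformly in $N$.
\end{corollary}

To compare these limits with the Mean Field Game, we specialize to the model solved in \cite[Section~4]{RR}:
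\begin{equation}\label{linear}
f_0(t,x,\mu)=c(t)+\sigma_0(t)x+\theta_0(t)\mu,\qquad g_0(x,\mu)=c_T+\sigma_Tx+\theta_T\mu,
\end{equation}
with continuous coefficients. Assumptions~\ref{hp} b) is automatic, and c) becomes
\[
\theta_0\le0,\qquad\theta_T<0,\qquad\gamma_0\sigma_0\le0,\qquad\gamma_0\sigma_T\le0.
\]
Whatever the population does, the representative firm has the unique optimal control
\[
\hat u(t)=\sigma_Te^{-r(T-t)}\Psi_a(T-t)+\int_t^Te^{-r(s-t)}\sigma_0(s)\Psi_a(s-t)\,ds-\alpha.
\]
So the Mean Field Game has exactly one equilibrium, the one computed in \cite{RR}. Let $\mathcal V(t,x,m)$ be its value when the firm starts from $x\in H$ and the population from the law $m$, and let $m_{\bo x}=\frac1N\sum_j\delta_{x^j}$.

In this model the $\vartheta_i$ of Section~\ref{sec_folk} all equal one continuous positive function $\vartheta(t)$. When all firms use $\hat u$, the expectations of $X^i$ and $\bar X$ solve the same linear equations as in the Mean Field Game. Hence, by linearity and \eqref{resp}, for all $u\in\mathcal U^N$,
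\begin{equation}\label{decomp}
J^i(t,\bo x,u)=\mathcal V(t,x^i,m_{\bo x})-\E\int_t^Te^{-r(s-t)}\Big(\frac\vartheta N\sum_j(u^j-\hat u)+\frac12(u^i-\hat u)^2\Big)ds.
\end{equation}

\begin{corollary}
Let the utilities be given by \eqref{linear}, and let Assumptions~\ref{hp} a), c) hold.
\begin{enumerate}[(i)]
\item If $b_1=0$ and $\sigma\ne0$, the Nash system has exactly one smooth solution $v^N$. It satisfies $|v^{N,i}(t,\bo x)-\mathcal V(t,x^i,m_{\bo x})|\le C/N$, with $C$ independent of $N$.
\item If $b_1$ satisfies Assumptions~\ref{hp} d), then for every $w\in L^2(0,T)$ there are symmetric smooth solutions $v^N$ such that, uniformly in $(i,t,\bo x)$,
\[
v^{N,i}(t,\bo x)-\mathcal V(t,x^i,m_{\bo x})\longrightarrow-\int_t^Te^{-r(s-t)}\Big(\vartheta(w-\hat u)+\frac12(w-\hat u)^2\Big)ds.
\]
For the cartel plan $w=\hat u-\vartheta$, which maximizes the sum of the payoffs, this limit is $\frac12\int_t^Te^{-r(s-t)}\vartheta^2ds$. It is positive for every $t<T$.
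\end{enumerate}
\end{corollary}

\begin{proof}
For the common plan $\hat u-\vartheta/N$ the gap $p$ computed at $\nabla V^0$ is zero. So $\cH(\nabla V^0)=\cL(t,\nabla V^0)$ by \eqref{expand}, and by Lemma~\ref{dynkin} the affine function $V^0$ is a smooth solution. This argument does not use d). Now (i) follows from \eqref{decomp} and Proposition~\ref{unique}. Statement (ii) follows from \eqref{decomp} and Corollary~\ref{limit}.
\end{proof}

\end{document}
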